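\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{One copy per concept, or tomography:\\
the cost of measure-first protocols for separated bases on random states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure-first protocol turns copies of a quantum state into classical data before it knows which measurement it will have to imitate.
Gyurik, Molteni and Dunjko exhibited one class of basis measurements for which this is exponentially costly.
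We ask what the cost is for other classes.
For $K$ bases in dimension $N$ there are two obvious protocols: spend one copy on each basis, or spend $O(N)$ copies on pure-state tomography.
We prove that on Haar-random states nothing is substantially better.
For \emph{every} class in which vectors from different bases have overlap bounded away from one, a sufficiently small constant error requires $\Theta(\min\{K,N\})$ copies, even with collective measurements and unlimited computation.
If $K=o(N)$, vanishing error requires $(1-o(1))K$ copies.
In particular, measuring each of $n$ qubits in the $X$ or $Z$ basis already gives the largest possible separation, one copy against $\Theta(2^n)$.
For arbitrary bases, we show that a sufficiently accurate protocol using a sufficiently small fraction of $N$ copies can be replaced by repetitions of one single-copy measurement, with a polynomial loss in the error and an error-dependent factor in the number of copies.
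Assuming subexponentially secure pseudorandom functions, our lower bound extends to efficiently preparable states, against protocols of any prescribed exponential size.
In contrast, we solve the original problem, whose inputs are binary phase states, to constant error with $O(2^{n/2})$ copies.
\end{abstract}

\section{Introduction}

Randomized measurements are useful because the same data can answer many questions.
Classical shadows~\cite{hkp} and shadow tomography~\cite{shadow} predict $K$ properties of a state from a number of copies that grows only polylogarithmically with $K$.
Gyurik, Molteni and Dunjko~\cite{gmd} showed that this reuse of data has limits in supervised learning.
They compared \emph{measure-first} protocols, whose measurement is fixed before training, with \emph{fully-quantum} protocols, which may adapt it.
For a concept class built from the Hidden Matching problem, they proved that the classical record of an $n$-qubit state must have $\Omega(2^{n/2})$ bits.

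Their class was chosen so that a known communication bound applies to it.
It could therefore be an exception, with more structured classes admitting savings like those of classical shadows.
\textit{For which classes of basis measurements can a measure-first protocol reuse its copies across concepts?}
We show that, on Haar-random inputs and at small error, no class of well-separated bases allows substantial reuse until the number of copies is of the order needed for tomography.

\subsection{Overview of the setting and main result}

A concept is an orthonormal basis of $\mathbb C^N$, where $N=2^n$, and it labels a state by the outcome of a measurement in that basis.
After training, the learner receives $\ell$ copies of a new state and must sample its label.
The error is the average total variation distance from the correct distribution.
A fully-quantum protocol needs $\ell=1$.

\begin{theorem}
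\textnormal{(Informal)}
Take any $K$ bases such that vectors from different bases have overlap bounded away from one.
On Haar-random states, and at a sufficiently small constant error, the best measure-first protocol uses $\Theta(\min\{K,N\})$ copies.
\end{theorem}

Thus the structure of the bases is irrelevant up to constants.
Product bases, Hidden Matching bases and mutually unbiased bases all have the same cost when there are equally many of them.

At zero error there is an elementary reason for a bound of this kind.
The amplitude of a rank-one outcome on $\ket\psi^{\otimes\ell}$ is a polynomial of degree $\ell$ in $\psi$.
If this outcome makes the protocol report the vector $v_x$ for concept $x$, then the polynomial vanishes whenever $\braket{v_x|\psi}=0$.
It therefore has $K$ distinct linear factors, and $\ell\ge K$.
This argument is fragile: tomography achieves any constant error with $O(N)$ copies, however large $K$ is.
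Our main technical result is a stable version for $\ell\ll N$, with an error tolerance independent of both $K$ and $N$.
In physical terms, \textit{a bosonic state that almost certainly has exactly one photon in each of $K$ separated modes has nearly $K$ photons or more, even though the modes are not assumed to be orthogonal or linearly independent.}

\subsection{Related work}

The separation in~\cite{gmd} uses the communication bound of Bar-Yossef, Jayram and Kerenidis~\cite{bjk} and the circuits of Aaronson, Buhrman and Kretschmer~\cite{abk}.
Montanaro~\cite{montanaro} proved an $\Omega(2^n)$ communication bound for a sampling problem whose measurements have exponential size.
Kretschmer et al.~\cite{kretschmer} proved a bound of $2^{n-O(\sqrt n)}$ bits for Haar-random states and random Clifford measurements, and their bound tolerates much more noise than ours.
These results concern particular families of measurements, and they bound the length of a message.
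We bound the number of copies, and do so tightly for every separated family.

Gong and Aaronson~\cite{gong} estimate the outcome distributions of $K$ measurements from a number of copies that is polylogarithmic in $K$ and $N$ and nearly linear in the number of outcomes.
Our theorem therefore has no analogue for measurements with few outcomes.
Their lower bound is for estimating probabilities, which, as stressed in~\cite{gmd}, a sampler need not do.

In quantum foundations, measure-first protocols appear as joint measurements on several copies, introduced by Carmeli et al.~\cite{carmeli}.
Tendick, Budroni and Quintino~\cite{tendick} used optimal cloning to show that $\ell\le K$ copies of a pure state simulate any $K$ measurements with visibility $\ell(N+K)/(K(N+\ell))$.
This is close to one when $\ell\approx K$ or $\ell\gg N$, and our theorem is a converse at small error.
Skrzypczyk and Cavalcanti~\cite{loss} found the efficiency threshold $1/K$ for the \emph{exact} simulation of $K$ lossy basis measurements on \emph{one} copy.
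Theorem~\ref{thm:general} reduces the approximate multi-copy problem to an approximate version of that lossy model.

Finally, Danaci et al.~\cite{danaci} studied the problem of~\cite{gmd} under noise, benchmarking it against single-copy strategies that use about $2^n$ copies or more.
Proposition~\ref{prop:phase} shows that without noise a collective measurement does quadratically better.

\section{Main result}

Section~\ref{sec:model} defines the problem, and Section~\ref{sec:upper} gives the obvious upper bounds.
Section~\ref{sec:lower} proves that they are optimal for separated classes, and Section~\ref{sec:general} treats arbitrary classes.
Section~\ref{sec:other} turns to other distributions of input states.
Constants in $O(\cdot)$ are absolute unless stated otherwise, and we have not optimized them.

\subsection{The learning problem and the protocols}
\label{sec:model}

\begin{definition}[Concept class]
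A concept class $\mathcal C$ is a list of orthonormal bases $\{v_{x,z}\}_{z\in[N]}$ of $\mathbb C^N$, indexed by $x\in[K]$, where $N\ge 2$.
Concept $x$ gives a state $\psi$ the label $(x,z)$, where $z$ has distribution $\pi_x(\psi)(z)=|\braket{v_{x,z}|\psi}|^2$.
For $0<\gamma\le1$, two unit vectors $u,v$ are \emph{$\gamma$-separated} if $|\braket{u|v}|^2\le1-\gamma$.
The class is $\gamma$-separated if any two vectors from different bases are.
\end{definition}

\begin{definition}[Measure-first protocol]
An $\ell$-copy measure-first protocol, $\ell\ge1$, consists of a POVM on $(\mathbb C^N)^{\otimes\ell}$ that does not depend on $x$, and a randomized rule that maps its outcome and $x$ to some $z\in[N]$.
Write $\widetilde\pi_x(\psi)$ for the distribution of $z$ on input $\ket\psi^{\otimes\ell}$.
The \emph{error} on a distribution $\mathcal D$ of states is
\[
\E_{x\sim\mathcal U([K])}\,\E_{\psi\sim\mathcal D}\,\|\widetilde\pi_x(\psi)-\pi_x(\psi)\|_{TV}.
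\]
Unless stated otherwise, $\mathcal D$ is the Haar measure.
We write $\ell_\epsilon(\mathcal C)$ for the least $\ell$ for which error at most $\epsilon$ is possible.
\end{definition}

This model is more generous than that of~\cite{gmd}.
It limits neither time nor memory, and a rule that knows $x$ can generate any amount of training data for itself.
A protocol satisfying the $(\epsilon',\delta',p_{\rm succ})$ criterion of~\cite{gmd} has error at most $1-\epsilon'\delta'p_{\rm succ}$ on the same distribution.

Two classes serve as examples.
The \emph{product class} has a basis for each $x\in\{0,1\}^n$, in which qubit $i$ is measured in the $Z$ basis if $x_i=0$ and in the $X$ basis otherwise.
It is $1/2$-separated.
The \emph{Hidden Matching class} of~\cite{gmd} has, for each $x\ne0^n$, the basis of vectors $(\ket y\pm\ket{y\oplus x})/\sqrt2$ indexed by a pair $\{y,y\oplus x\}$ and a sign.
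It is $3/4$-separated.

\subsection{Fully-quantum learnability and the two obvious protocols}
\label{sec:upper}

As in~\cite{gmd}, a fully-quantum protocol reads $x$ from one training label and measures one copy of the new state in basis $x$.
It has error zero, and for both examples it uses $O(n)$ gates.

\begin{proposition}
\label{prop:upper}
Every class satisfies $\ell_\epsilon(\mathcal C)\le\min\{K,\lceil N/\epsilon\rceil\}$.
\end{proposition}

\begin{proof}
Measuring one copy in each basis gives error zero.
Alternatively, the covariant measurement on $\ell$ copies~\cite{hayashi} returns a pure state $\widehat\psi$ with $\E\proj{\widehat\psi}=(\ell\proj\psi+I)/(\ell+N)$.
Sampling from $\pi_x(\widehat\psi)$ gives error at most $N/(\ell+N)$.
\end{proof}

\subsection{Limitations of measure-first protocols for every separated class}
\label{sec:lower}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C\ge1$ such that the following holds.
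If a $\gamma$-separated class of $K$ bases has an $\ell$-copy measure-first protocol with error at most $\epsilon$ on Haar-random states, then
\begin{equation}
\label{eq:main}
\ell\ \ge\ \Big(1-\frac{C}{\gamma^2}\sqrt{\epsilon+\ell/N}\Big)K .
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:main}
Let $\mathcal C$ be $\gamma$-separated, and put $c=1/(8C^2)$.
\begin{enumerate}
\item If $\epsilon\le c\gamma^4$, then $\ell_\epsilon(\mathcal C)\ge\min\{K/2,\,c\gamma^4N\}$.
\item If $K\le\epsilon N$, then $(1-C\gamma^{-2}\sqrt{2\epsilon})K\le\ell_\epsilon(\mathcal C)\le K$.
\item For the product and Hidden Matching classes, $\ell_\epsilon(\mathcal C)=\Theta(2^n)$ for all $\epsilon\le c/16$.
\end{enumerate}
\end{corollary}

The first two items follow by applying~\eqref{eq:main} when $\ell\le c\gamma^4N$ and when $\ell\le K$, respectively.
The third follows from the first and Proposition~\ref{prop:upper}.
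That proposition also shows that, at constant error, no class gives a larger separation on pure states.

For the proof, we regard the symmetric subspace $\Sym^\ell(\mathbb C^N)$ as the $\ell$-photon sector of the Fock space $\bigoplus_j\Sym^j(\mathbb C^N)$.
The annihilation operators satisfy $[a(u),a(v)^\dagger]=\braket{u|v}$.
For a unit vector $v$, the Fock space is the tensor product of the mode $v$, with number states $\ket0,\ket1,\dots$, and the Fock space of $v^\perp$.
Let $\Pi_j^v$ project onto the states with $j$ photons in mode $v$.
The \emph{defect} of a unit vector $\phi$ at $v$ is
\[
\eta(\phi,v)=1-\|\Pi_1^v\phi\|^2 .
\]

We first give an overview of the argument.
A rank-one outcome of the protocol is a vector $\phi\in\Sym^\ell(\mathbb C^N)$, and it selects one vector $v_x$ from each basis.
Lemma~\ref{lem:photon} shows that in an accurate protocol, $\phi$ typically has exactly one photon in mode $v_x$.
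Lemma~\ref{lem:gram}, the central step, deduces from the commutation relations that the vectors $v_x$ can be approximately cloned.
By Lemma~\ref{lem:identify}, a single measurement then tells most of them apart.
Their photons must therefore be different photons, and Proposition~\ref{prop:count} counts them.

\subsubsection{Accurate protocols place one photon in each reported mode}

We put the protocol in a normal form without changing its behavior.
Sample the answers for all $x$ immediately after measuring, and keep only this list.
Restrict the resulting finite POVM to the symmetric subspace, of dimension $D$, and split its elements into rank-one terms.
The POVM is now $\{p_sD\proj{\phi_s}\}_s$, with unit vectors $\phi_s$ and $\sum_sp_s=1$, and the answer is a function $z(s,x)$.
Since $\E\proj\psi^{\otimes\ell}=I/D$ on this subspace, outcome $s$ has probability $p_s$.
Write $v(s,x)=v_{x,z(s,x)}$.

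\begin{lemma}
\label{lem:photon}
For any class and any protocol with error at most $\epsilon$,
\[
\overline\eta:=\sum_sp_s\,\E_x\,\eta\big(\phi_s,v(s,x)\big)\le24(\epsilon+2\ell/N).
\]
\end{lemma}

\begin{proof}
Let $t=|\braket{v_{x,z}|\psi}|^2$, where $z$ is the reported label, and put $d=N+\ell\ge3$.
We compare two descriptions of the law of $t$.

For a fixed unit vector $v$, a Haar-random state is $\sqrt t\,e^{i\theta}v+\sqrt{1-t}\,\psi'$ with $\psi'\perp v$.
Here $t,\theta,\psi'$ are independent, $\theta$ is uniform, and $t$ has density proportional to $(1-t)^{N-2}$.
The Born rule weights this density by $t$, so true labels give $t\sim\mathrm{Beta}(2,N-1)$.
The density of this law is at least $\frac{N(N-1)}{(d-1)(d-2)}\ge1-2\ell/N$ times that of $\mathrm{Beta}(2,d-2)$.
Hence the law of $t$ in the protocol is within total variation distance $\epsilon+2\ell/N$ of $\mathrm{Beta}(2,d-2)$.

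Now condition on $s$ and $x$, and take $v=v(s,x)$.
The density of $\psi$ relative to the Haar measure is $D|\braket{\phi_s|\psi^{\otimes\ell}}|^2$.
The component $\Pi_j^v\phi_s$ contributes to this amplitude a function of $\psi'$ times $t^{j/2}(1-t)^{(\ell-j)/2}e^{ij\theta}$.
Averaging over $\theta$ removes the cross terms, and the $j$th remaining term has total mass $\|\Pi_j^v\phi_s\|^2$.
The conditional law of $t$ is therefore
\begin{equation}
\label{eq:mixture}
\sum_{j=0}^\ell\|\Pi_j^v\phi_s\|^2\;\mathrm{Beta}(j+1,d-j-1).
\end{equation}

To single out $j=1$, let $r=3(d-2)/4$ and $f(t)=t(1-t)^r$.
The mean of $f$ under the $j$th Beta law is
\[
m_j=(j+1)\frac{\Gamma(d)\,\Gamma(d-j-1+r)}{\Gamma(d-j-1)\,\Gamma(d+r+1)},
\qquad\text{so}\qquad
\frac{m_{j+1}}{m_j}=\frac{j+2}{j+1}\cdot\frac{d-j-2}{d-j-2+r}.
\]
This ratio equals $8/7$ for $j=0$ and is at most $6/7$ for $j\ge1$.
Thus $m_j\le\frac78m_1$ for all $j\ne1$.
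Moreover $f\le1/(er)$, and
\[
rm_1=2\cdot\frac r{d+r}\cdot\frac{d-1}{d-1+r}\cdot\frac{d-2}{d-2+r}\ge2\cdot\frac15\cdot\Big(\frac47\Big)^2>\frac1{3e},
\]
so $0\le f/m_1\le3$.
By~\eqref{eq:mixture}, the mean of $f(t)/m_1$ in the protocol is at most $1-\overline\eta/8$.
By the first description, it is at least $1-3(\epsilon+2\ell/N)$.
\end{proof}

\subsubsection{Singly occupied modes can be cloned}

\begin{lemma}
\label{lem:gram}
Let $\phi\in\Sym^\ell(\mathbb C^N)$ and $v_1,\dots,v_k\in\mathbb C^N$ be unit vectors, and let $\eta=\frac1k\sum_x\eta(\phi,v_x)$.
Define $G_{xy}=\braket{v_x|v_y}$ and $G'_{xy}=G_{xy}|G_{xy}|^2$.
Then, in trace norm,
\begin{equation}
\label{eq:gram}
\|G-G'\|_1\le O(\sqrt\eta)\,k .
\end{equation}
Consequently there is a channel $\Phi$ whose cloning infidelities
$\delta_x=1-\bra{v_x}^{\otimes2}\Phi(\proj{v_x})\ket{v_x}^{\otimes2}$
have average $O(\sqrt\eta)$.
\end{lemma}

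An entrywise estimate would not suffice here.
When there are exponentially many modes, very small overlaps can add up to a linear dependence.
We therefore keep all errors in trace norm.

\begin{proof}
\emph{Conventions.}
Until~\eqref{eq:gram} is proved, all products, exponentials and complex conjugates of $k\times k$ matrices are taken \emph{entrywise}.
We write $A\approx B$ if $\|A-B\|_1\le O(\sqrt\eta)k$.
For any vectors $f_x,g_y$, H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\big\|(\braket{f_x|g_y})_{x,y}\big\|_1\le\Big(\sum_x\|f_x\|^2\Big)^{1/2}\Big(\sum_y\|g_y\|^2\Big)^{1/2}.
\end{equation}
By the singular value decomposition, every matrix has such a representation with equality.
Replacing $f_x,g_y$ by $f_x\otimes v_x,g_y\otimes v_y$ shows that multiplication by $G$ does not increase the trace norm.
Hence multiplication by $e^{wG}$ increases it by a factor of at most $e^{|w|}$.
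Conjugation preserves it.

\emph{An exact identity.}
Let $W_x(\alpha)=\exp(\alpha a(v_x)^\dagger-\overline\alpha a(v_x))$ be the displacement operator of mode $v_x$.
Put
\[
X_{xy}=\bra\phi W_x(\alpha)^\dagger W_y(\beta)\ket\phi,
\qquad w=\overline\alpha\beta,\qquad S=|\alpha|^2+|\beta|^2 .
\]
We use only $0<|w|\le1$ and $S\in\{2,3\}$.
Every such pair $(w,S)$ arises from some $\alpha,\beta$, since $S\ge2|w|$.
The commutation relations give
\[
W_x(\alpha)^\dagger W_y(\beta)=e^{wG_{xy}-\overline{wG_{xy}}}\;W_y(\beta)W_x(\alpha)^\dagger .
\]
The vector $\phi$ has definite photon-number parity, so $X$ is unchanged by $(\alpha,\beta)\mapsto(-\alpha,-\beta)$.
Hence $\bra\phi W_y(\beta)W_x(\alpha)^\dagger\ket\phi=\overline{X_{xy}}$, and
\begin{equation}
\label{eq:real}
e^{-wG}X\ \text{ has real entries.}
\end{equation}

\emph{Using the single photons.}
In the factorization belonging to $v_x$, write $\phi_x=\Pi_1^{v_x}\phi=\ket1\otimes\chi_x$ and $\xi_{x,j}=\ket j\otimes\chi_x$.
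Define $(\Gamma_j)_{xy}=\braket{\xi_{x,j}|\xi_{y,j}}$.
These entries have modulus at most one.
Since $\sum_x\|\phi-\phi_x\|^2=\eta k$ and displacements are unitary, \eqref{eq:holder} gives
\[
\Gamma_1\approx J,\qquad
X\approx\widetilde X:=\big(\bra{\phi_x}W_x(\alpha)^\dagger W_y(\beta)\ket{\phi_y}\big)_{x,y},
\]
where $J$ is the all-ones matrix.
For one mode,
\[
W(\alpha)\ket1=(a^\dagger-\overline\alpha)W(\alpha)\ket0
=e^{-|\alpha|^2/2}\sum_{j\ge0}\frac{(j-|\alpha|^2)\alpha^{j-1}}{\sqrt{j!}}\ket j .
\]
The vector $\xi_{x,j}$ has $\ell-1+j$ photons in total, so $\xi_{x,j}\perp\xi_{y,j'}$ for $j\ne j'$.
In terms of the entire function $H(w)=\sum_j\Gamma_jw^j/j!$, we obtain
\[
e^{S/2}\widetilde X=\sum_{j\ge0}(j^2-jS+|w|^2)\frac{w^{j-1}}{j!}\Gamma_j=(wH')'-SH'+\overline wH ,
\]
where primes on functions denote derivatives.
Define the entire functions
\[
Z=e^{-wG}H,\qquad V=e^{-wG}H',\qquad U=e^{-wG}(wH')',
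\]
and denote their Taylor coefficients at zero by $Z_i,V_i,U_i$.
By~\eqref{eq:real}, the matrix $R=U-SV+\overline wZ$ satisfies $R\approx\overline R$, uniformly in our range of $(w,S)$.

\emph{Comparing coefficients.}
Set $w=re^{i\theta}$, and average $e^{-i\theta}(R-\overline R)$ over $\theta$.
After division by $r$, this gives
\[
U_1-SV_1+r^2Z_2-\overline{Z_0}\approx0
\qquad\text{for }S\in\{2,3\}\text{ and }r\in\{\tfrac12,1\}.
\]
Taking differences between these four relations yields
\begin{equation}
\label{eq:coeff}
V_1\approx0,\qquad Z_2\approx0,\qquad\overline{Z_0}\approx U_1 .
\end{equation}
On the other hand, the definitions give $V=Z'+GZ$ and $U=V+w(V'+GV)$.
Hence
\[
V_0=Z_1+GZ_0,\qquad V_1=2Z_2+GZ_1,\qquad U_1=2V_1+GV_0 .
\]
Recall that $V_0=\Gamma_1\approx J$.
Together with~\eqref{eq:coeff}, the second identity gives $GZ_1\approx0$, and the third gives $Z_0\approx\overline G$.
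Multiplying the first identity by $G$, we conclude that
\[
G\approx GV_0=GZ_1+GGZ_0\approx GG\overline G=G' .
\]
This proves~\eqref{eq:gram}.

\emph{The channel.}
We return to ordinary matrix products.
The matrix $G'$ is the Gram matrix of the vectors $v_x'=v_x\otimes v_x\otimes\overline{v_x}$.
The matrices with columns $v_x$ and $v_x'$ have polar decompositions $P\sqrt G$ and $P'\sqrt{G'}$.
The contraction $T=P'P^\dagger$ therefore satisfies
\[
\sum_x\bra{v_x'}T\ket{v_x}=\tr\big(\sqrt{G'}\sqrt G\big)
=k-\tfrac12\big\|\sqrt G-\sqrt{G'}\big\|_2^2\ge k-\tfrac12\|G-G'\|_1 .
\]
The last step is the Powers--St{\o}rmer inequality~\cite{ps}, which states that $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ for $A,B\succeq0$.
Complete $T$ to a set of Kraus operators and discard the third register.
The resulting channel has
$\delta_x\le1-|\bra{v_x'}T\ket{v_x}|^2\le2-2\operatorname{Re}\bra{v_x'}T\ket{v_x}$.
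Thus $\sum_x\delta_x\le\|G-G'\|_1$.
\end{proof}

\subsubsection{Counting the photons}

Perfectly clonable states are perfectly distinguishable, because one can clone repeatedly and run pairwise tests~\cite[Theorem~12]{cdp}.
We need a version of this argument that tolerates errors, and we prove it in Appendix~\ref{app:identify}.

\begin{lemma}
\label{lem:identify}
Suppose that a channel clones pairwise $\gamma$-separated unit vectors $v_1,\dots,v_k$ with infidelities $\delta_x\le\gamma^2/10^4$.
Then there is a POVM $\{E_x\}$ with $\bra{v_x}E_x\ket{v_x}\ge1-16\delta_x$ for all $x$.
\end{lemma}

\begin{proposition}
\label{prop:count}
There is an absolute constant $C_0\ge1$ such that the following holds.
If a unit vector $\phi\in\Sym^\ell(\mathbb C^N)$ has average defect $\eta$ at pairwise $\gamma$-separated unit vectors $v_1,\dots,v_k$, then
$\ell\ge(1-C_0\gamma^{-2}\sqrt\eta)\,k$.
\end{proposition}

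\begin{proof}
Take the channel of Lemma~\ref{lem:gram}, and let $\mathcal I=\{x:\delta_x\le\gamma^2/10^4\}$.
Markov's inequality gives $|\mathcal I|\ge(1-O(\gamma^{-2}\sqrt\eta))k$.
Apply Lemma~\ref{lem:identify} to the vectors indexed by $\mathcal I$, and put
\[
\kappa_x=\sqrt{\bra{v_x}E_x\ket{v_x}},\qquad u_x=E_xv_x/\kappa_x .
\]
By Cauchy--Schwarz, $\proj{u_x}\preceq E_x$, and so $\sum_x\proj{u_x}\preceq I$.
On $\Sym^\ell(\mathbb C^N)$, the operator $a(u)^\dagger a(u)$ is the sum of $\proj u$ over the $\ell$ tensor factors.
Therefore
\begin{equation}
\label{eq:number}
\ell\ge\sum_{x\in\mathcal I}\|a(u_x)\phi\|^2 .
\end{equation}

Fix $x\in\mathcal I$, let $\eta_x=\eta(\phi,v_x)$, and write $\phi=\sum_j\ket j\otimes\chi_j$ in the factorization belonging to $v_x$.
Then $\|\chi_1\|^2=1-\eta_x$ and $\|\chi_0\|,\|\chi_2\|\le\sqrt{\eta_x}$.
Since $\braket{v_x|u_x}=\kappa_x$ and $\|u_x\|\le1$, we have $a(u_x)=\kappa_xa(v_x)+b$, where $b$ acts on the second factor and $[b,b^\dagger]$ is a scalar in $[0,1]$.
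Put $B=\|b\chi_1\|$, so that $\|b^\dagger\chi_1\|\le B+1$.
Keeping only the components with zero or one photon in mode $v_x$ gives
\begin{align*}
\|a(u_x)\phi\|^2
&\ge\|\kappa_x\chi_1+b\chi_0\|^2+\|\sqrt2\kappa_x\chi_2+b\chi_1\|^2\\
&\ge\kappa_x^2(1-\eta_x)-2(B+1)\sqrt{\eta_x}+B^2-2\sqrt2B\sqrt{\eta_x}\\
&\ge\kappa_x^2-\eta_x-2\sqrt{\eta_x}-(1+\sqrt2)^2\eta_x
\ \ge\ 1-16\delta_x-9\sqrt{\eta_x}.
\end{align*}
The third line minimizes over $B$.
Substitute this into~\eqref{eq:number}, and use $\sum_x\delta_x\le O(\sqrt\eta)k$ and $\sum_x\sqrt{\eta_x}\le\sqrt\eta\,k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:photon}, some $\phi_s$ has average defect at most $48(\epsilon+\ell/N)$ at the $K$ vectors $v(s,x)$.
These vectors come from different bases, so they are pairwise $\gamma$-separated.
Proposition~\ref{prop:count} gives~\eqref{eq:main} with $C=\sqrt{48}\,C_0$.
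\end{proof}

\subsection{Limitations of collective measurements for arbitrary classes}
\label{sec:general}

Without separation, copies can be reused: if several bases nearly share a vector, then observing that vector answers all of them.
We now show that, well below the cost of tomography, this accounts for all the savings.

\begin{definition}[Heralded protocol]
A heralded protocol applies the same single-copy POVM to every copy.
For each $x$, a fixed rule turns each outcome into either a label or ``no answer''.
The protocol outputs the first label obtained, or an arbitrary label if there is none.
We write $h_\epsilon(\mathcal C)$ for the least number of copies with which such a protocol has error at most $\epsilon$ on Haar-random states.
\end{definition}

\begin{theorem}
\label{thm:general}
Let $\mathcal C$ be any class of bases, and let $0<\delta\le1/2$.
Suppose that an $\ell$-copy measure-first protocol has error at most $\epsilon$ on Haar-random states, where $\epsilon+\ell/N\le\delta^{10}$.
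Then there is a heralded protocol with $O(\delta^{-2}\log(1/\delta)\,\ell)$ copies and error at most $C_1\delta$, for an absolute constant $C_1$.
\end{theorem}

This determines the cost of every class, up to a polynomial change in the error.
Indeed, for $\epsilon=\delta^{10}/2$ and a constant $c_\delta>0$ depending only on $\delta$, it gives
\[
c_\delta\min\{h_{C_1\delta}(\mathcal C),\,N\}\ \le\ \ell_\epsilon(\mathcal C)\ \le\ \min\{h_\epsilon(\mathcal C),\,\lceil N/\epsilon\rceil\}.
\]
The idea of the proof is that, by Proposition~\ref{prop:count}, most of the vectors reported after a typical outcome fall into at most $2\ell$ small clusters.
We build a single-copy POVM from the centers of these clusters.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use the normal form above, and call $(s,x)$ \emph{good} if $\eta(\phi_s,v(s,x))\le\delta^8/(4C_0^2)$.
By Lemma~\ref{lem:photon} and Markov's inequality, a pair fails to be good with probability $O(\delta^2)$.
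For each $s$, choose a maximal pairwise $\delta^2$-separated set $\mathcal N_s$ among the vectors $v(s,x)$ with $(s,x)$ good.
Proposition~\ref{prop:count} gives $|\mathcal N_s|\le2\ell$.
By maximality, each good pair has a center $u(s,x)\in\mathcal N_s$ with
\begin{equation}
\label{eq:center}
\big\|\proj{u(s,x)}-\proj{v(s,x)}\big\|_1\le2\delta .
\end{equation}

The operator $N\sum_sp_s\sum_{u\in\mathcal N_s}\proj u$ has trace at most $2\ell N$.
Let $Q$ be its spectral projector for the eigenvalues at most $\Lambda=2\ell/\delta^2$.
Then $\tr(I-Q)\le\delta^2N$, and the operators $(Np_s/\Lambda)\,Q\proj uQ$ sum to at most $I$.
Complete them to a POVM with one more outcome, which never gives an answer.
For concept $x$, outcome $(s,u)$ gives the answer $z(s,x)$ if $(s,x)$ is good and $u=u(s,x)$, and gives no answer otherwise.
The effect $F_{x,z}$ of answering $z$ then satisfies
\[
\Lambda F_{x,z}=N\sum_{s:\ (s,x)\text{ good},\ z(s,x)=z}p_s\,Q\proj{u(s,x)}Q .
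\]

We turn $\Lambda F_{x,z}$ into $\proj{v_{x,z}}$ in four steps, measuring each change by $\frac1N\E_x\sum_z\|\cdot\|_1$.
\begin{enumerate}
\item Replacing $u(s,x)$ by $v_{x,z}$ costs at most $2\delta$, by~\eqref{eq:center}.
\item Including the pairs that are not good costs $O(\delta^2)$.
The operator is now $Nq_x(z)\,Q\proj{v_{x,z}}Q$, where $q_x=\E_\psi\widetilde\pi_x(\psi)$.
\item Replacing $Nq_x(z)$ by $1$ costs at most $2\epsilon$, because $\E_\psi\pi_x(\psi)$ is uniform.
\item Removing $Q$ costs at most $\frac2N\E_x\sum_z\|(I-Q)v_{x,z}\|\le2\delta$, by Cauchy--Schwarz.
\end{enumerate}
Let $\Delta(x,\psi)=\sum_z|\Lambda\bra\psi F_{x,z}\ket\psi-\pi_x(\psi)(z)|$.
Every Hermitian $A$ satisfies $\E_\psi|\bra\psi A\ket\psi|\le\|A\|_1/N$, so $\E\Delta=O(\delta)$.

If $\Delta\le1/2$, each copy gives an answer with probability at least $1/(2\Lambda)$, and the conditional law of the answer is within total variation distance $\Delta$ of $\pi_x(\psi)$.
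With $\lceil2\Lambda\ln(1/\delta)\rceil$ copies, the probability of getting no answer is then at most $\delta$.
If $\Delta>1/2$, the error is at most $1\le2\Delta$.
The average error is therefore at most $\delta+2\E\Delta=O(\delta)$.
\end{proof}

\subsection{Changing the distribution of input states}
\label{sec:other}

\subsubsection{Limitations with pseudorandom states}

Following the strategy of~\cite{gmd}, we transfer the lower bound to efficiently preparable states.
The bound involves exponentially many copies, so we need stronger security.
Call a pseudorandom function \emph{subexponentially secure} if there is an $a>0$ such that, for all large security parameters $\lambda$, quantum circuits of size $2^{\lambda^a}$ with quantum queries distinguish it from a random function with advantage at most $2^{-\lambda^a}$.
The definitions of Section~\ref{sec:model} apply equally to mixed input states.

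\begin{theorem}
\label{thm:prs}
Assume that subexponentially secure pseudorandom functions exist, and fix $\epsilon>0$ and a polynomial $p$.
There are distributions $\mathcal D_n$ over $n$-qubit states, each state preparable in time $\mathrm{poly}(n)$ from a classical key, such that the following holds for all large $n$.
Suppose that a measure-first protocol for a $\gamma$-separated class has error at most $\epsilon$ on $\mathcal D_n$.
Suppose also that, for each $x$, both the protocol and the measurement in basis $x$ have circuits of size at most $2^{p(n)}$.
Then~\eqref{eq:main} holds with $4\epsilon$ in place of $\epsilon$.
\end{theorem}

\begin{proof}
Brakerski and Shmueli~\cite[Lemma~1.1]{bs} construct a generator that runs in time $\mathrm{poly}(n,\lambda)$ with access to a random function.
The output of $t$ runs with the same function is within trace distance $\mathrm{poly}(t,\lambda)2^{-\Omega(\lambda)}$ of $t$ copies of a Haar-random $n$-qubit state.
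Let $\mathcal D_n$ be obtained by substituting the pseudorandom function, with $\lambda$ a sufficiently large polynomial in $n$.
Circuits of size $2^{O(n+p(n))}$ that receive copies of the state then distinguish $\mathcal D_n$ from the Haar measure with advantage at most $\epsilon$.

We may assume $\ell\le N$, since otherwise~\eqref{eq:main} is trivial.
Fix $x$, and let $R$ be the least power of two above $N/\epsilon^2$.
Consider the test that draws $R$ labels from the protocol and $R$ labels from the true measurement, and accepts with probability equal to the total variation distance between the two empirical distributions.
It has size $2^{O(n+p(n))}$.
Each empirical distribution has expected error at most $\frac12\sqrt{N/R}\le\epsilon/2$.
On every state, the acceptance probability is therefore within $\epsilon$ of the true distance.
Averaging over $x$ and the state, the error on Haar-random states exceeds the error on $\mathcal D_n$ by at most $3\epsilon$.
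Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsubsection{An upper bound with binary phase states}

The inputs in~\cite{gmd} are the binary phase states $\ket{\psi_f}=N^{-1/2}\sum_y(-1)^{f(y)}\ket y$.
For these inputs the conclusion of Corollary~\ref{cor:main} fails.
Thus the full $2^n$ separation for Hidden Matching requires a change of input distribution.

\begin{proposition}
\label{prop:phase}
For $0<\epsilon<1$, the Hidden Matching class has a measure-first protocol that uses $O(\sqrt{N/\epsilon})$ copies and has error at most $\epsilon$ for every $x$ and every binary phase state.
\end{proposition}

The proof is in Appendix~\ref{app:phase}.
The protocol converts the copies into a coherent state with an unknown global phase.
Since all amplitudes of $\psi_f$ have the same square, $O(\sqrt N)$ photons reveal this phase modulo $\pi$ to constant accuracy.
The protocol can then read about $\sqrt N$ signs against a common reference, and the birthday paradox supplies a pair for the required matching.

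\section{Conclusion}

On Haar-random states and at small constant error, the cost of measuring first depends, up to constants, only on the dimension and on the number of separated bases.
The separation of~\cite{gmd} is thus an instance of a general phenomenon, and single-qubit measurements already attain its largest possible size.
For arbitrary bases, and well below the cost of tomography, collective measurements can be replaced by waiting for a single copy to give a useful outcome.

The restriction to suitable inputs matters, as Proposition~\ref{prop:phase} shows, and so does the large number of outcomes~\cite{gong}.
The error threshold that our proof gives is independent of $K$ and $N$ but numerically small.
We leave its optimal value open.

\appendix

\section{Proof of Lemma~\ref{lem:identify}}
\label{app:identify}

We use the purified distance $\sqrt{1-F}$, where $F$ is the squared fidelity.
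It is a metric and does not increase under channels~\cite{tcr}.
Applying the cloner $j$ times, each time to the last register, therefore turns $v_x$ into a state within distance $j\sqrt{\delta_x}$ of $v_x^{\otimes(j+1)}$.

If an event has probabilities $\sin^2A$ and $\sin^2B$ on two states, with $A,B\in[0,\pi/2]$, then the purified distance between the states is at least $|\sin(A-B)|\ge|\sin A-\sin B|$.
So using these clones in place of perfect copies changes the \emph{square root} of any probability by at most $j\sqrt{\delta_x}$.

Given a POVM, let $b_x$ be the square root of its error probability on $v_x$.
We first show that a POVM with $b_x\le1/4$ for all $x$ can be improved to one with $b_x\le4\sqrt{\delta_x}$ for all $x$.
Make three clones, measure each, and output the majority, or an arbitrary answer if there is none.
On perfect copies this errs with probability at most $3b_x^4$.
The whole procedure is a new POVM on $\mathbb C^N$, and it satisfies
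\[
b_x^{\rm new}\le\sqrt3\,b_x^2+2\sqrt{\delta_x}\le b_x/2+2\sqrt{\delta_x}\le1/4 .
\]
Iterate this step.
The set of POVMs with $k$ outcomes is compact, and any limit point of the sequence has $b_x\le4\sqrt{\delta_x}$ for all $x$.

We now use induction on $k$, the case $k=1$ being trivial.
Take a POVM with the required property for $v_1,\dots,v_{k-1}$, and let $j=\lceil4/\gamma\rceil\le5/\gamma$.
Make $j+1$ clones and test the first $j$ with the projector onto $v_k$.
If all tests pass, output $k$.
Otherwise apply the old POVM to the remaining clone.
On perfect copies this never errs on $v_k$, and it errs on any other $v_x$ with probability at most $(1-\gamma)^j+16\delta_x$.
With the actual clones, every $x\le k$ therefore has
\[
b_x\le(1-\gamma)^{j/2}+(4+j)\sqrt{\delta_x}\le e^{-2}+0.09<1/4 .
\]
The improvement step restores $b_x\le4\sqrt{\delta_x}$ and completes the induction. \qed

\section{Proof of Proposition~\ref{prop:phase}}
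\label{app:phase}

The proof combines the coherent-state encoding of~\cite{al}, unambiguous discrimination of weak coherent states as in~\cite{djl}, and the birthday protocol for Hidden Matching~\cite{bjk}.
Let $\mu=\sqrt{8N/\epsilon}$.
If $\mu>N$, use one copy per concept.
Otherwise put $\alpha=\sqrt{\mu/N}\le1$.

\emph{Passing to coherent states.}
Take a Poisson number of copies, with mean $2\mu$, and embed them in Fock space.
A supply of $\lceil4\mu\rceil$ copies is insufficient with probability at most $1/(2\mu)\le N/\mu^2$, by Chebyshev's inequality.
We add this probability to the error and analyze the untruncated protocol.
The Poisson mixture equals the coherent state of amplitude $\sqrt{2\mu}\,e^{i\theta}\psi_f$, averaged over a uniform phase $\theta$.
We may therefore fix $\theta$, which the protocol does not know.
Balanced beam splitters produce two copies of the product of coherent states
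\[
\bigotimes_y\ket{\sigma_y\alpha e^{i\theta}},\qquad\sigma_y=(-1)^{f(y)} .
\]

\emph{Estimating the phase.}
Heterodyne detection of the first copy gives $h_y=\sigma_y\alpha e^{i\theta}+g_y$, where the $g_y$ are independent circular complex Gaussians with $\E|g_y|^2=1$.
The sum $Y=\sum_yh_y^2$ has mean $\mu e^{2i\theta}$ and variance $N(4\alpha^2+2)\le6N$.
Put $\widehat\theta=\frac12\arg Y$ and $\omega=\theta-\widehat\theta$.
Since
$2|\sin\omega|=|e^{2i\widehat\theta}-e^{2i\theta}|\le2|Y-\mu e^{2i\theta}|/\mu$,
we have $\E\sin^2\omega\le6N/\mu^2$.

\emph{Reading the signs.}
Let $\ket{e_\pm}=\alpha\ket0\pm e^{i\widehat\theta}\ket1$.
The two effects $\frac12\proj{e_\pm}$ sum to $\alpha^2\proj0+\proj1\preceq I$.
Complete them with an inconclusive outcome, and measure each mode of the second copy.
Mode $y$ gives the sign $\pm$ with probability $\alpha^2e^{-\alpha^2}(1\pm\sigma_y\cos\omega)$.
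The modes are thus conclusive independently, each with probability $q=2\alpha^2e^{-\alpha^2}$, whatever $f$ and $\omega$ are.

\emph{Answering.}
Given $x$, choose uniformly among the pairs $\{y,y\oplus x\}$ whose two modes are conclusive.
Report this pair and the product of its two observed signs.
No such pair exists with probability
\[
(1-q^2)^{N/2}\le e^{-\mu^2/(4N)}\le4N/\mu^2 .
\]
Otherwise the pair is uniformly distributed, as it is under $\pi_x(\psi_f)$.
Given $\omega$, the reported sign differs from the correct sign $\sigma_y\sigma_{y\oplus x}$ with probability $\frac12\sin^2\omega$.
The total error is at most $(1+4+3)N/\mu^2=\epsilon$. \qed

\end{document}
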